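# Optimal Error Exponents for Subsampling Based Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Divide and conquer methods such as `SONNET` apply a parent algorithm to small random subgraphs of a large network and combine the resulting labels. Their general guarantees give an error of the same order as that of the parent on one subgraph. We determine how accurate such methods can be, and how many subgraphs they need, assuming only that the edges are independent. Suppose each subgraph contains a fraction $1/s$ of the nodes, the parent fails at any given node with probability at most $\epsilon=e^{-\Lambda}$, and each node is used $r$ times on average. Until exact recovery sets in, the minimax error rate is $e^{-(1+o(1))\Phi}$, where $\Phi=(r/2)\min\{\Lambda,\log(s\Lambda/r)\}$ for $\Lambda\le r\ll s\Lambda$, and $\Phi=s\Lambda$ for $r\gg s\Lambda$. Majority voting is optimal in the first regime but not in the second. There, a new vote based on fractional covers turns error $\epsilon$ into $\epsilon^{(1-o(1))s}$ for every model and every parent.

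**Key words and phrases:** Community detection, divide and conquer, error exponent, fractional cover, group testing, subsampling.

## 1 Introduction

Accurate community detection algorithms are often too slow, or need too much memory, to be applied to a large network. Divide and conquer methods apply such a *parent algorithm* only to small subgraphs. Mukherjee et al. (2021) proposed `PACE` and `GALE`. Chakrabarty et al. (2025) proposed `SONNET`, which stitches subgraphs through a common overlap, repeats the division, and takes a majority vote. The appeal of these methods is that they work with any parent and any network model.

Their general error bounds are of the order of the parent's error on one subgraph, a limitation noted by Bhadra et al. (2025). This leaves a large gap. In blockmodels, the optimal error decays exponentially in the number of nodes (Zhang and Zhou, 2016; Gao et al., 2018). An error $\epsilon$ on a fraction $1/s$ of the nodes therefore corresponds to about $\epsilon^s$ on the entire network. Likelihood refinement (Gao et al., 2017) and predictive assignment (Bhadra et al., 2025) improve an initial estimate, but they must be designed for the model. For independent and identically distributed data, voting over subsamples gives bounds of the form $\epsilon^{cs}$ with $c\le1/2$ (Hoeffding, 1963; Qian et al., 2024).

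Two questions follow. Can a method that sees only the parent's labels reach $\epsilon^s$? How many repetitions does it need? Chakrabarty et al. (2025) tune their method by the *data usage proportion*, the fraction of node pairs covered by the subgraphs. This criterion suggests that about $s$ repetitions are enough.

In this paper, we answer both questions. We construct a method, `CoverVote`, with error $\epsilon^{(1-o(1))s}$ for every parent and every network with independent edges. We then find the minimax error exponent as a function of the number of repetitions, with sharp constants on both sides of a transition. The transition occurs at order $s\log(1/\epsilon)$ repetitions, well after the data usage proportion has approached one.

Section 2 describes the methods, Section 3 presents the theoretical results, and Section 4 contains a discussion. The proofs are in Section S1.

## 2 Methodology

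### 2.1 Notation

A network on $[n]=\{1,\dots,n\}$ is an array $A=(A_{ij})_{i<j}$ of independent random elements with arbitrary distributions. The community labels $g\in[K]^n$ are fixed, $K\ge2$, and $\pi$ is the smallest community proportion. This setting includes the stochastic blockmodel (SBM), the degree corrected blockmodel (DCBM), and their weighted, directed and multilayer versions. It also includes latent position models, conditionally on the positions.

The error rate $\delta(\hat g,g)$ is the proportion of mismatched nodes, minimized over permutations of the labels. For a vector $w$, we write $w(S)=\sum_{j\in S}w_j$.

All subgraphs have $d$ nodes. Throughout, $s=n/d\ge2$ and $\pi d\ge100$. A *run* applies the parent $\mathcal A$ to the subgraph induced by a set $S$ of size $d$. A randomized parent uses fresh randomness in each run.

Permute the output labels of a run to minimize the mismatches with $g$, breaking ties by a fixed rule. The run *fails at* $i\in S$ if it then mislabels $i$, or mislabels more than $\pi d/4$ nodes. Define

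$$\epsilon_i=P(\text{the run on a uniformly random }d\text{-set containing }i\text{ fails at }i),\qquad \bar\epsilon=\frac1n\sum_{i=1}^n\epsilon_i .$$

If $\epsilon_0$ is the parent's expected error rate on a random subgraph, then $\epsilon_0\le\bar\epsilon\le4\epsilon_0/\pi$.

### 2.2 Division, Stitching and Majority Voting

The procedure `Split`$(V,k)$ orders $V$ uniformly at random and cuts it into $\lceil |V|/k\rceil$ consecutive groups of size $k$. The last group is completed with the first elements of the order. The *own group* of an element is the first group containing it. By symmetry, it is uniform among the $k$-sets containing that element.

To *match* one labeling to another is to permute its labels so as to minimize the mismatches on their common nodes.

Both algorithms start from a *pilot* $\tilde g$, computed by the `SimpleSONNET` procedure of Chakrabarty et al. (2025). Select a random overlap $S_0$ of size $o=\lfloor d/2\rfloor$, and run $\mathcal A$ on the union of $S_0$ with each group of `Split`$([n]\setminus S_0,d-o)$. Match each run to the first run, using the nodes of $S_0$. Label $S_0$ from the first run and every other node from its own group. This takes at most $2s$ runs.

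---

**Algorithm 1** `MajorityVote`

**Input** A network $A$, a parent $\mathcal A$, a pilot $\tilde g$, and a number of rounds $t$.

**Output** Labels $\hat g$.

1. In each round, run $\mathcal A$ on every group of `Split`$([n],d)$ and match the output to $\tilde g$. Each node receives the label from its own group as a vote.
2. Give each node its most frequent vote.

---

Algorithm 1 is the repetition step of `SONNET`, with the pilot in place of the fixed overlap.

### 2.3 Voting by Fractional Covers

A few unusual edges at node $i$ can spoil more than half of the runs containing $i$. Counting the runs that dissent from a label is therefore a poor measure of the evidence against it. Algorithm 2 asks instead how much of the network must be blamed to explain those runs.

---

**Algorithm 2** `CoverVote`

**Input** $A$, $\mathcal A$, $\tilde g$, $t$, and an integer $b$. Set $u=\lceil d/b\rceil$ and $B=\min\{b^2,\lfloor n/u\rfloor\}$.

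**Output** Labels $\hat g$.

Repeat Steps 1–3 independently for $t$ rounds.

1. *Division.* Form *pools* by `Split`$([n],Bu)$. Partition each pool at random into $B$ *blocks* of size $u$.
2. *Detection.* In each pool, apply `Split` to the blocks $b^3$ times independently, with group size $b$. For each group, run $\mathcal A$ on a random $d$-subset of its $bu$ nodes, and match the output to $\tilde g$.
3. *Voting.* For node $i$, let $\beta$ be its block in its own pool. Let $W_1,\dots,W_{b^3}$ be the own groups of $\beta$. Let $y_q$ be the label of $i$ in the run for $W_q$, chosen arbitrarily if $i$ was left out. The vote for $i$ is a label $k$ minimizing
$$c_i(k)=\min\Big\{\sum_{\beta'}v_{\beta'}:\ v\in[0,\infty)^B,\ v_\beta=0,\ v(W_q)\ge1\text{ whenever }y_q\ne k\Big\}.$$

Finally, give each node its most frequent vote.

---

One round uses at most $4b^3s$ runs, which serve all $n$ nodes. The size of each linear program is bounded in terms of $b$ alone.

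## 3 Theoretical Results

### 3.1 General Bounds

Let $\omega=(K+1)e^{-\pi d/25}$ and $\mathcal G=\{\delta(\tilde g,g)\le\pi/8\}$. Lemma S2 shows that

$$P(\mathcal G^c)\le132\,\bar\epsilon/\pi^2+\omega. \tag{3.1}$$

On $\mathcal G$, we name the true communities as the pilot does. The first result is a standard concentration argument adapted to networks.

**Theorem 1.** *If $\epsilon_i\le\epsilon\le x\le1$ and $\epsilon>0$, then the output of `MajorityVote` satisfies*

$$P(\hat g_i\ne g_i,\ \mathcal G)\le(e\epsilon/x)^{xs}+\{4(x+\omega)\}^{t/2}.$$

The next result shows that the full power $s$ can be reached.

**Theorem 2.** *There is an absolute constant $b_0$ with the following property. Let $b\ge b_0$ and $\alpha=b^{-1/2}\log b$, and assume $\pi d\ge b^5\log K$. For every network with independent edges, every parent, and every node with $\epsilon_i\le e^{-b}$, the output of `CoverVote` satisfies*

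$$P(\hat g_i\ne g_i,\ \mathcal G)\le\epsilon_i^{(1-13\alpha)s}+e^{-t/8}.$$

### 3.2 Minimax Error Rate and Data Usage

Let $\mathcal C(\epsilon)$ be the class of all instances (labels, network distribution and parent) with $K=2$, $\pi\ge1/3$ and $\max_i\epsilon_i\le\epsilon$.

A *method with $r$ repetitions* selects at most $rs$ node sets of size $d$. The selection may follow any design, random or not, that is independent of the instance and of the observed network. The method runs the parent on each set, and returns any function, possibly randomized, of the sets and the outputs. Define

$$\mathcal R=\inf\big\{\eta\ge0:\ \text{some such method has }P(\delta(\hat g,g)\le\eta)\ge1/2\text{ throughout }\mathcal C(\epsilon)\big\}.$$

All parameters may depend on $n$.

**Theorem 3.** *Let $\Lambda=\log(1/\epsilon)\to\infty$, $d/\Lambda\to\infty$ and $r\ge\Lambda$. Consider either of the two regimes*

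$$\Phi=\begin{cases}\dfrac r2\min\Big\{\Lambda,\ \log\dfrac{s\Lambda}{r}\Big\},&\text{if } r/(s\Lambda)\to0,\\[2mm] s\Lambda,&\text{if } r/(s\Lambda)\to\infty.\end{cases}$$

1. *If $\limsup\Phi/\log n<1$, then $\mathcal R=\exp\{-(1+o(1))\Phi\}$.*
2. *If $\liminf\Phi/\log n>1$, then $\mathcal R=0$.*

*These rates are attained by `MajorityVote` in the first regime and by `CoverVote` in the second. If instead $r\asymp s\Lambda$ and $\limsup s\Lambda/\log n<1$, then $\log(1/\mathcal R)\asymp s\Lambda$.*

With a negligible overlap, the expected data usage proportion of `SONNET` is about $1-(1-1/s)^r$ (Chakrabarty et al., 2025, Lemma S4). It tends to one as soon as $r\gg s$. Yet for $s\ll r\ll s\Lambda$, under the conditions of Part 1, every method has a worst-case exponent $o(s\Lambda)$. Thus the number of repetitions should be measured against $s\Lambda$.

Majority voting cannot replace `CoverVote` in the second regime, however many runs it uses.

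**Proposition 1.** *Fix $s$, and let $k\le s\log2+1$ be the smallest integer with $(1-1/s)^k<1/2$. There is $c_s>0$ such that, for all large $d$ and all $\epsilon\in(0,1)$, some instance in $\mathcal C(\epsilon)$ has the following property. For any fixed collection of $d$-sets and any node $i$ that they cover, with probability at least $c_s\epsilon^k$, more than half of the runs containing $i$ mislabel it, even after being matched to the true labels.*

### 3.3 Consequence for Blockmodels

**Corollary 1.** *Suppose $\epsilon_i\le e^{-dJ_i}$ for all $i$, $\pi^{-2}\max_ie^{-dJ_i}\to0$, and $\pi d/\log K\to\infty$. Let $t=\lceil16\log n\rceil$ and let $b\to\infty$ slowly enough. Then, with probability tending to one, `CoverVote` satisfies*

$$\delta(\hat g,g)\le\frac1n\sum_{i=1}^n\exp\{-(1-o(1))nJ_i\}.$$

*In particular, it recovers every label if $\liminf\,\min_inJ_i/\log n>1$.*

The subgraph size $d$ in the parent's exponent is thus replaced by the network size $n$, node by node. The minimax rates for the SBM and DCBM have this form (Zhang and Zhou, 2016; Gao et al., 2018). In the SBM, if the parent ignores the order of the nodes, then $\epsilon_i$ is constant on each community. Hence $\epsilon_i\le4\epsilon_0/\pi^2$, and a bound on the parent's expected error rate suffices.

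### 3.4 Comparison with Other Divide and Conquer Methods

The general bounds for `SimpleSONNET` and `GALE` are constant multiples of the subgraph error (Chakrabarty et al., 2025, Section S2.5). Theorem 2 raises the nodewise subgraph error to the power $(1-o(1))s$. The lower bounds in Theorem 3 apply to `SONNET`, and to `PACE` and `GALE` with uniformly sampled subgraphs.

If a run costs $d^\kappa$, the runs needed for the full exponent cost $n^\kappa\Lambda s^{2-\kappa}$, times a factor that may diverge arbitrarily slowly. Each run needs only one subgraph in memory, and all runs can be made in parallel.

## 4 Discussion

Divide and conquer can recover the full error exponent without any knowledge of the network model. In the worst case, the price is of order $s\log(1/\epsilon)$ repetitions.

We have not determined the leading constant when $r\asymp s\Lambda$, or treated $r<\Lambda$. The lower bounds concern the worst parent and subgraphs chosen in advance, so a particular parent or an adaptive design may need fewer runs. The constant $b_0$ in our proof is very large, and we make no claim about the performance of `CoverVote` at practical sample sizes.

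## S1 Supporting Results and Proofs

### S1.1 Label matching

The first lemma uses the argument of Chakrabarty et al. (2025, Theorem 1).

**Lemma S1.** *Suppose two labelings of a set differ from $g$ on $e_1$ and $e_2$ nodes, and every community has more than $e_1+e_2$ nodes in the set. Then the identity is the unique permutation that best matches the first labeling to the second.*

*Proof.* The identity gives at most $e_1+e_2$ mismatches. Any other permutation moves at least two communities. By the triangle inequality, it gives more than $2(e_1+e_2)-e_1-e_2$ mismatches. □

**Lemma S2.** *The bound (3.1) holds. Further, fix a pilot in $\mathcal G$, and let $S$ be a uniform $d$-set containing $i$. With probability at least $1-\omega$, any run on $S$ that does not fail at $i$ gives $i$ its true label after being matched to the pilot.*

*Proof.* We use Chernoff bounds for hypergeometric variables (Hoeffding, 1963). The overlap contains more than $\pi d/4$ nodes of every community, except with probability $Ke^{-\pi d/25}$.

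Let $e_q$ be the number of errors in the $q$th pilot run, so that $Ee_q\le d\bar\epsilon$. Suppose the overlap is as above and $e_1\le\pi d/8$. By Lemma S1, run $q$ is matched correctly whenever $e_q\le\pi d/8$. Otherwise it contributes at most $d\le8e_q/\pi$ errors. Hence the pilot has at most $8\sum_qe_q/\pi$ errors, and this bound has mean at most $16n\bar\epsilon/\pi$. Markov's inequality gives

$$P(\mathcal G^c)\le128\bar\epsilon/\pi^2+8\bar\epsilon/\pi+\omega,$$

which implies (3.1) since $\pi\le1/2$.

In $S\setminus\{i\}$, each community has expected size at least $\pi d-2$, and the expected number of pilot errors is at most $\pi d/8$. Except with probability $\omega$, the set $S$ therefore has more than $\pi d/2$ nodes of every community and at most $\pi d/4$ pilot errors. Lemma S1 completes the proof. □

### S1.2 Proof of general bounds

Fix a node $i$ and put $V=[n]\setminus\{i\}$. For $j\in V$, let $X_j$ consist of $A_{ij}$ and all $A_{lj}$ with $l\in V$, $l<j$. The $X_j$ are independent.

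For a $(d-1)$-set $S\subset V$, let $h_S$ be the conditional probability, given $A$, that the run on $S\cup\{i\}$ fails at $i$. It is a function of $(X_j)_{j\in S}$. If $\mu$ is the uniform distribution on these sets, then $\sum_S\mu(S)Eh_S=\epsilon_i$.

**Proof of Theorem 1**

*Proof.* We use the inequality of Finner (1992). If $Y_S\ge0$ depends only on $(X_j)_{j\in S}$, and $a_S\ge0$ satisfy $\sum_{S\ni j}a_S\le1$ for every $j$, then

$$E\prod_SY_S^{a_S}\le\prod_S(EY_S)^{a_S}.$$

Take $a_S=s\mu(S)$ and $Y_S=(x/\epsilon)^{h_S}\le1+xh_S/\epsilon$. With $U=\sum_S\mu(S)h_S$, we obtain $E(x/\epsilon)^{sU}\le e^{sx}$. Thus $P(U\ge x)\le(e\epsilon/x)^{xs}$.

Given a network with $U<x$ and a pilot in $\mathcal G$, the $t$ votes are independent. By Lemma S2, each is wrong with probability at most $x+\omega$. At least half of them are wrong with probability at most $2^t(x+\omega)^{t/2}$. □

Theorem 2 needs information about which subsets fail, in addition to how many. The next lemma shows that nearly all failures are explained by a light weighting of the variables. Conditioning on the bad event and using the chain rule is familiar from entropy proofs of concentration, such as that of Gavinsky et al. (2015). Here the individual terms of the chain rule supply the weights.

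**Lemma S3.** *Let $(X_j)_{j\in V}$ be finitely many independent variables, and let $\mu$ be a distribution on subsets of $V$. Let $h_S\in[0,1]$ be a function of $(X_j)_{j\in S}$, with $\sum_S\mu(S)Eh_S\le\epsilon\in(0,1)$. Let $\tau>0$ and $0<\theta<1/9$. Then, with probability at least $1-\epsilon^{(1-9\theta)\tau}$, there is $w\in[0,\infty)^V$ such that*

$$w(V)\le\tau\qquad\text{and}\qquad\sum_S\mu(S)h_S\mathbf 1\{w(S)<1\}\le3\epsilon^{\theta^2}/\theta. \tag{S1.1}$$

*Proof.* Put $\Lambda=\log(1/\epsilon)$. Let $\mathcal B$ be the event that no such $w$ exists. It is measurable because there are only finitely many families $\{S:w(S)<1\}$. Suppose, for a contradiction, that $P(\mathcal B)=e^{-L}$ with $L<(1-9\theta)\tau\Lambda$. Let $Q=P(\,\cdot\mid\mathcal B)$.

Number the variables $1,\dots,|V|$. Let $M_j=P(\mathcal B\mid X_1,\dots,X_j)$, obtained by integrating out the later variables. Put $f_j=M_j/M_{j-1}$, with $f_j=1$ if $M_{j-1}=0$. For every value of the earlier variables, $f_j$ integrates to one in $X_j$. It is the conditional density of $X_j$ under $Q$ with respect to its law under $P$.

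Let $\ell_j=\log f_j$. Then $\ell(V)=L$ almost surely under $Q$. The negative part of each $\ell_j$ has $Q$-mean at most $1/e$, so each $\ell_j$ is $Q$-integrable. For each $S$,

$$E_Q\big[h_Se^{-\ell(S)}\big]\le E_P\Big[h_S\prod_{j\notin S}f_j\Big]=E_Ph_S. \tag{S1.2}$$

The equality follows by fixing $(X_j)_{j\in S}$ and integrating out the other variables in decreasing order.

We next replace $\ell$ by a nonnegative vector. Let $E_j$ denote expectation under $Q$ given $X_1,\dots,X_{j-1}$, and put $z_j=\min(\ell_j,1)$. For $f\ge0$,

$$f\min(\log f,1)\ge f-1,\qquad f\{\min(\log f,1)\}^2\le6(f\log f-f+1).$$

To check the second inequality, write $f=e^a$. Then $f\log f-f+1=\int_0^aye^y\,dy$. This is at least $e^{a-1}a^2/2$ for $a\le1$, and at least $e^{a-1}$ for $a\ge1$.

Integrating the two inequalities in $X_j$ under $P$ gives $E_jz_j\ge0$ and $E_jz_j^2\le6E_j\ell_j$. Therefore

$$v_j=(\ell_j-z_j)+E_jz_j+6\theta E_j\ell_j$$

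is nonnegative, and $E_Qv(V)=(1+6\theta)L$. Since $e^y\le1+y+y^2$ for $y\le1$,

$$E_je^{\theta z_j}\le\exp(\theta E_jz_j+6\theta^2E_j\ell_j).$$

Equivalently, $E_je^{\theta(\ell_j-v_j)}\le1$. Iterating over $j\in S$ and applying Markov's inequality gives

$$Q\big(\ell(S)-v(S)>\theta\Lambda\big)\le\epsilon^{\theta^2}. \tag{S1.3}$$

Set $w=v/\{(1-2\theta)\Lambda\}$. If $w(S)<1$ and the event in (S1.3) does not occur, then $\ell(S)\le(1-\theta)\Lambda$. By (S1.2) and (S1.3),

$$E_Q\sum_S\mu(S)h_S\mathbf 1\{w(S)<1\}\le\epsilon^{\theta^2}+e^{(1-\theta)\Lambda}\epsilon\le2\epsilon^{\theta^2}.$$

Also,

$$E_Qw(V)\le\frac{(1+6\theta)(1-9\theta)}{1-2\theta}\,\tau\le(1-\theta)\tau.$$

By Markov's inequality, the two conditions in (S1.1) fail with $Q$-probabilities at most $1-\theta$ and $2\theta/3$. Hence both hold with positive $Q$-probability, which contradicts $Q(\mathcal B)=1$. □

The next lemma ensures that two different labels cannot both have cheap explanations. It is a sparse, fractional relative of the theorem of Alon et al. (1986) on monochromatic matchings.

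**Lemma S4.** *Let $\alpha=b^{-1/2}\log b$ and $3b/2\le B\le b^2$. Let $W_1,\dots,W_{b^3}$ be independent uniform $b$-subsets of $[B]$ containing a fixed element $\beta$. The following holds with probability tending to one as $b\to\infty$, uniformly in $B$. For all nonnegative vectors $v,v'$ that vanish at $\beta$ and each have sum at most $(1-\alpha)B/b$, some $q$ satisfies $v(W_q)<1$ and $v'(W_q)<1$.*

*Proof.* First fix $v,v'$. Let $Z$ contain each element other than $\beta$ independently with probability $(1+\alpha/2)b/B$. Then $Ev(Z)\le1-\alpha/2$, so $P(v(Z)<1)\ge\alpha/2$. The same holds for $v'$. Decreasing events of independent variables are positively correlated (Harris, 1960), so both events occur with probability at least $\alpha^2/4$.

A Chernoff bound gives $P(|Z|<b-1)\le e^{-\alpha^2b/16}\le\alpha^2/8$ for large $b$. We can couple $W_1$ and $Z$ so that $W_1\setminus\{\beta\}\subset Z$ whenever $|Z|\ge b-1$. Thus the range $\{W:v(W)<1,\ v'(W)<1\}$ has probability at least $c=\alpha^2/8$.

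We now use the $\varepsilon$-net theorem (Blumer et al., 1989). For $m\ge8/c$, the probability that $m$ independent points miss some range of probability at least $c$ is at most $2\Pi(2m)2^{-cm/2}$, where $\Pi$ is the growth function of the ranges. Our ranges are intersections of two halfspaces in $\mathbb R^B$, so $\Pi(2m)\le(2m+1)^{2B+2}$. With $m=b^3$, the bound is at most

$$2(2b^3+1)^{2b^2+2}\,2^{-b^2(\log b)^2/16},$$

which tends to zero. □

**Proof of Theorem 2**

*Proof.* In this proof, $o(\cdot)$ refers to $b\to\infty$, uniformly in all other parameters. Apply Lemma S3 with $\epsilon=\epsilon_i$, $\theta=\alpha$ and $\tau=(1-4\alpha)s$. (If $\epsilon_i=0$, take $w=0$.) Outside an event of probability at most $\epsilon_i^{(1-13\alpha)s}$, there is $w$ with $w(V)\le\tau$ and

$$\sum_S\mu(S)h_S\mathbf 1\{w(S)<1\}\le3e^{-(\log b)^2}/\alpha=o(b^{-3}). \tag{S1.4}$$

Replacing $w_j$ by $\min(w_j,1)$ preserves both properties. Put $w_i=0$, and condition on such a network and on a pilot in $\mathcal G$.

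Since $bu\le d+b$, we have $\lfloor n/u\rfloor/b\ge(1-\alpha)s$ for large $b$. In particular, $B\ge3b/2$. In one round, each of the following events has probability $1-o(1)$.

1. *Node $i$ is not left out of any of its $b^3$ runs.* The complement has probability at most $b^4/d$.

2. *Each of these runs whose node set has weight below one gives $i$ its true label.* Given that it contains $i$, each node set is uniform. Apply (S1.4), Lemma S2 and a union bound, noting that $\omega=o(b^{-3})$.

3. *The block $\beta$ containing $i$ has weight at most $\alpha$.* Its expected weight is at most $(u-1)s/(n-1)\le2/b$.

4. *The own pool of $i$ has weight at most $(1-2\alpha)B/b$.* If $B=\lfloor n/u\rfloor$, this follows from $w(V)\le(1-4\alpha)s$. If $B=b^2$, the weight has mean at most $Bu\tau/n\le(1-3\alpha)b$. Its variance is at most its mean, since it is a sum sampled without replacement from $[0,1]$. Chebyshev's inequality bounds the probability of the complement by $1/(\alpha^2b)$.

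5. *The groups $W_1,\dots,W_{b^3}$ satisfy the conclusion of Lemma S4.*

Suppose all five events occur. Put $v_\beta=0$, and $v_{\beta'}=w(\beta')/(1-\alpha)$ for the other blocks of the pool. If $y_q\ne g_i$, the nodes in $W_q$ have total weight at least one, and so $v(W_q)\ge1$. Therefore

$$c_i(g_i)\le\frac{1-2\alpha}{1-\alpha}\cdot\frac Bb\le(1-\alpha)\frac Bb.$$

Suppose another label $k$ had $c_i(k)\le(1-\alpha)B/b$, attained by $v'$. Lemma S4 gives a $q$ with $v(W_q)<1$ and $v'(W_q)<1$. The first inequality forces $y_q=g_i$ and the second forces $y_q=k$, which is impossible. Hence the vote is $g_i$.

For $b\ge b_0$, the rounds thus give conditionally independent votes, each correct with probability at least $3/4$. By Hoeffding's inequality, at least half of them are wrong with probability at most $e^{-t/8}$. □

**Proof of Corollary 1**

*Proof.* By (3.1), $P(\mathcal G)\to1$. By Theorem 2, the expected number of errors on $\mathcal G$ is at most $a_n+1/n$, where $a_n=\sum_ie^{-(1-13\alpha)nJ_i}$. If $a_n<1/n$, there are no errors with probability tending to one. Otherwise, apply Markov's inequality with a slowly diverging factor. This factor can be absorbed in the exponents because $\min_inJ_i\to\infty$. □

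### S1.3 Proof of the minimax error rate

The lower bounds use the following instances. Let $K=2$, $\epsilon'=\epsilon/13$, and

$$A_{ij}=\big(\mathbf 1\{g_i=g_j\},\,Z_{ij},\,Z_{ji}\big),$$

where the $Z_{ij}$, $i\ne j$, are independent Bernoulli$(p)$ variables. On a set $S$, the parent reads off the true partition and names its two sides by a fair coin. It then replaces the label of each *jammed* node by an independent fair coin. We use three jamming rules.

- **(a)** In each run, each node is jammed independently with probability $\epsilon'$.
- **(b)** With $p=\epsilon'/d$, node $i$ is jammed if $Z_{ij}=1$ for some $j\in S\setminus\{i\}$. We call any $j$ with $Z_{ij}=1$ a *jammer* of $i$.
- **(c)** With $(1-p)^{d-1}=\epsilon'$, node $i$ is jammed if $Z_{ij}=0$ for all $j\in S\setminus\{i\}$.

Under each rule, Markov's inequality gives $\epsilon_i\le\epsilon'+4\epsilon'/\pi$. The instance is therefore in $\mathcal C(\epsilon)$ whenever $\pi\ge1/3$.

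Fix the selected sets and draw $g$ uniformly from $\{1,2\}^n$. Let $O_i$ list the labels given to $i$, with the naming coins undone. Let $\xi_i$ be the Bayes error for estimating $g_i$ from $O_i$.

**Lemma S5.** *Suppose that, under one of the rules, every choice of at most $rs$ sets gives $\sum_i\xi_i\ge n\eta$, where $n\eta\to\infty$. Then $\mathcal R\ge\eta/2$ for large $n$.*

*Proof.* Condition on the selected sets. The pairs $(g_i,O_i)$ are independent, and $\hat g$ is a function of the $O_i$ and independent randomness. Given the latter variables, the $g_i$ are independent. Any guess of $g_i$ is then wrong with probability at least the smaller of its two posterior probabilities, whose mean is $\xi_i$.

For each of the two label permutations, the number of mismatches therefore stochastically dominates a sum of independent Bernoulli$(\xi_i)$ variables. Chebyshev's inequality gives $P(\delta(\hat g,g)<\eta/2)\le8/(n\eta)$. Since $P(\pi<1/3)\to0$, some fixed $g$ with $\pi\ge1/3$ has $P(\delta(\hat g,g)<\eta/2)<1/2$. □

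All nodes share the same runs. Consequently, the runs containing one node are often covered by the runs containing a few others. The counting argument below is the one used for approximate membership testers (Carter et al., 1978) and sparse group testing (Gandikota et al., 2019).

**Lemma S6.** *Let $(H_j)_{j\in V}$ be subsets, each of size at most $\rho$, of a set with at most $T$ elements. Here $k,\rho$ are positive integers with $k\rho\le T$. Put $D=\{eT/(k\rho)\}^\rho$ and assume $|V|\ge4kD$. Then there is $i\in V$ such that a uniform $k$-subset $J$ of $V\setminus\{i\}$ satisfies*

$$P\Big(H_i\subset\bigcup_{j\in J}H_j\Big)\ge\frac1{8D}.$$

*Proof.* Put $m=|V|$. For a $k$-set $J\subset V$, let $C(J)=\{i:H_i\subset\bigcup_{j\in J}H_j\}$, which contains $J$. The union has at most $k\rho$ elements, so $C(J)$ takes at most $D^k$ values.

Each value of size at most $m/(2D)$ contains at most a fraction $(2D)^{-k}$ of all $k$-sets. Hence a uniform $k$-set $J$ has $|C(J)|>m/(2D)$ with probability at least $1/2$. It follows that

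$$E|C(J)\setminus J|\ge\frac12\Big(\frac m{2D}-k\Big)\ge\frac m{8D}.$$

Averaging over pairs $(i,J)$ with $i\notin J$ gives the result. □

**Proof of Theorem 3**

*Proof.* Put $M=\min\{\Lambda,\log(s\Lambda/r)\}$. In the first regime, $M\to\infty$, $s\to\infty$ and $\Phi=rM/2$.

*Upper bounds.* By (3.1), $P(\mathcal G)\to1$ uniformly over $\mathcal C(\epsilon)$. If $P(\hat g_i\ne g_i,\mathcal G)\le\eta$ for all $i$, Markov's inequality therefore gives $\mathcal R\le4\eta$ for large $n$. If also $4\eta<1/n$, then $\mathcal R=0$.

In the first regime, the budget allows $t=\lfloor(r-2)s/\lceil s\rceil\rfloor=(1-o(1))r$ rounds of `MajorityVote`. Fix $\gamma\in(0,1)$ and apply Theorem 1 with $x=e^{-(1-\gamma)M}$. For large $n$, we have $\omega\le x$, $xs\ge e^{\gamma M}r/\Lambda$, and $\log\{x/(e\epsilon)\}\ge\gamma\Lambda/2$. The bound is then at most

$$\exp(-\gamma re^{\gamma M}/2)+(8x)^{t/2}=\exp\{-(1-\gamma-o(1))\Phi\}.$$

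Since $\gamma$ is arbitrary, this is the required upper bound.

If $r\asymp s\Lambda$, the same choice of $t$ with $x=1/16$ gives an exponent of order $s\Lambda$.

In the second regime, choose $b\to\infty$ so slowly that $b\le\Lambda$, $b^5\le d/3$ and $r/(b^3s\Lambda)\to\infty$. Use $t=\lfloor(r-2)/(4b^3)\rfloor$ rounds of `CoverVote`. Theorem 2 gives the bound $\exp\{-(1-o(1))s\Lambda\}$.

*Lower bound with exponent $s\Lambda$.* Use rule (c). With probability $(\epsilon')^{(n-1)/(d-1)}$, all the $Z_{ij}$ at node $i$ vanish. On this event $O_i$ carries no information about $g_i$. Hence, for any number of runs,

$$\xi_i\ge\tfrac12(\epsilon')^{(n-1)/(d-1)}=\exp\{-(1+o(1))s\Lambda\}.$$

Lemma S5 gives the lower bounds for $r\gg s\Lambda$ and $r\asymp s\Lambda$.

*Lower bound in the first regime.* Fix $\gamma\in(0,1/2)$ with $(1+2\gamma)\limsup\Phi/\log n<1$, and fix any choice of at most $rs$ sets. A node belongs to at most $r$ sets on average. So at least $\gamma n/2$ nodes belong to at most $(1+\gamma)r$ sets each.

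Color the runs red or blue by fair coins, and put $\rho=\lfloor(1+2\gamma)r/2\rfloor$. By Chebyshev's inequality, each of those nodes has at most $\rho$ runs of each color with probability $1-o(1)$. We can therefore fix a coloring for which the set $V_1$ of nodes with this property has size at least $\gamma n/4$.

We claim that there is a number $\zeta\ge\exp\{-(1+2\gamma+o(1))\Phi\}$, not depending on the sets, such that at least $\gamma n/8$ nodes $i\in V_1$ satisfy

$$P(i\text{ is jammed in all its red runs})\ge\zeta,\qquad P(i\text{ is jammed in all its blue runs})\ge\zeta. \tag{S1.5}$$

If $M=\Lambda$, use rule (a) and $\zeta=(\epsilon')^\rho$.

Otherwise, use rule (b). Put $k=\lceil r/\Lambda\rceil$, so that $k\le2r/\Lambda\le s$ for large $n$. Define

$$D=\Big(\frac{ers}{k\rho}\Big)^\rho,\qquad\zeta=\frac1{8D}\Big(\frac{\gamma\epsilon'}{64}\Big)^k.$$

We have $\log D\le\rho(M+\log(2e))$ and $k\log\{64/(\gamma\epsilon')\}=O(r)=o(\Phi)$. Thus $\zeta$ has the required size.

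Take any $V'\subset V_1$ of size $m=\lceil\gamma n/16\rceil$. By the choice of $\gamma$, $m\ge4kD$ for large $n$. Apply Lemma S6 to $V'$, with $H_j$ the set of red runs containing $j$, and let $i$ be the resulting node.

The set $V'\setminus\{i\}$ contains $k$ disjoint groups of at least $\gamma d/32$ nodes each. Each group contains a jammer of $i$ with probability at least $\gamma\epsilon'/64$, independently of the others. So $i$ has at least $k$ jammers in $V'$ with probability at least $(\gamma\epsilon'/64)^k$. Given that it has at least $k$, a random $k$-subset of them is a uniform $k$-subset of $V'\setminus\{i\}$. By Lemma S6, node $i$ satisfies the red inequality in (S1.5).

Since $V'$ was arbitrary, fewer than $m$ nodes of $V_1$ violate the red inequality. The same is true of the blue inequality. At least $\gamma n/4-2(m-1)\ge\gamma n/8$ nodes satisfy both, which proves the claim.

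For a node satisfying (S1.5), consider the value of $O_i$ that equals 2 on its red runs and 1 on its blue runs. If $g_i=1$, this value occurs when $i$ is jammed in all its red runs and at most $2\rho$ coins fall suitably. If $g_i=2$, the same is true with blue in place of red. The value thus has probability at least $\zeta4^{-\rho}$ under both labels, so $\xi_i\ge\zeta4^{-\rho}/2$. Therefore

$$\sum_i\xi_i\ge\frac{\gamma n}{16}\,\zeta\,4^{-\rho}\ge n\exp\{-(1+2\gamma+o(1))\Phi\}\to\infty.$$

Apply Lemma S5 and let $\gamma$ decrease to zero. □

**Proof of Proposition 1**

*Proof.* Take communities whose sizes differ by at most one. Use rule (b), but let the parent flip the label of each jammed node. The instance is still in $\mathcal C(\epsilon)$.

Node $i$ has exactly $k$ jammers with probability $\binom{n-1}kp^k(1-p)^{n-1-k}\ge c_s'\epsilon^k$, for some $c_s'>0$. Given this event, the jammers form a uniform $k$-set. As $d\to\infty$, each run containing $i$ meets this set with probability tending to $1-(1-1/s)^k>1/2$.

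The other nodes of the run are jammed independently, each with probability at most $1/13$. With probability tending to one, fewer than half of its nodes are therefore flipped, and matching to the truth leaves a flipped node mislabeled.

Let $F$ be the fraction of the runs containing $i$ that mislabel it. Its conditional mean is at least $1/2+c_s''$ for some $c_s''>0$. Since $F\le1$, the conditional probability that $F>1/2$ is at least $2c_s''$. □
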